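\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\g}{\widetilde{g}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]

\begin{document}

\title{Stable Takens' Embeddings Beyond the\\ Ambient Dimension Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soft-rank guarantees for a delay-coordinate map with a random linear sensor are limited by the ambient dimension $N$, however large the number of delays $M$. We determine the best possible decay exponent of the conditioning as $M\to\infty$ with $N$ fixed, measuring distances on the trajectory manifold. If a system has an invariant measure not supported in a plane, then almost every linear sensor has conditioning at least of order $M^{-1/2}$. Conversely, for each finite $s\ge2$ and small $\epsilon>0$ we construct a $C^s$ discrete-time system, with $N=O(s/\epsilon)$, for which all nonzero linear sensors have conditioning at most $M^{-1/2+\epsilon}$ for all large $M$. We also give an explicit analytic map of a torus in $\R^3$ for which the conditioning of all nonzero linear sensors tends uniformly to zero.
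\end{abstract}

\section{Introduction}

A scalar time series is often the only record of a dynamical system with many variables. The usual response is to stack $M$ consecutive samples into a vector. By the theorem of Takens~\cite{Takens}, extended by Sauer et al.~\cite{Sauer}, this \emph{delay-coordinate map} generically embeds the attractor once $M$ exceeds twice its dimension. An embedding can still distort distances severely, which matters when the data are noisy~\cite{Casdagli}. One would like to know how much of this distortion further delays can remove.

Let the states lie on a compact set $\A\subset\R^N$ and evolve by an invertible map $\phi$. Let $G_x$ be the $M\times N$ matrix with rows $x,\phi^{-1}(x),\dots,\phi^{-M+1}(x)$, and let $\g(x)\in\R^{MN}$ be the \emph{trajectory vector} listing the same entries. A linear sensor $\alpha\in\R^N$ has delay-coordinate map $F_\alpha(x)=G_x\alpha$. Yap, Eftekhari, Wakin and Rozell~\cite{YEWR} compared $F_\alpha$ with $\g$ through the infimum soft-rank
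\[
r(\A)=\inf_{x\ne y}\frac{\|G_x-G_y\|_F^2}{\|G_x-G_y\|_2^2}\le\min(M,N).
\]
Their theorem concerns a manifold $\A$ and a random sign vector $\alpha$. It states that, with high probability, $F_\alpha$ preserves squared distances on the trajectory manifold $\g(\A)$ within a factor $1\pm\delta$, provided $r(\A)$ exceeds $\delta^{-2}\dim\A$ times a logarithmic factor. In favorable cases $\delta$ thus scales like $M^{-1/2}$ while $M\le N$, but the guarantee never goes below the order $N^{-1/2}$. The authors describe this as a barrier, note that it excludes systems with small $N$ such as the Lorenz system, and propose nonlinear sensors as the remedy.

The other guarantees we know of have a similar floor. The extension in~\cite{EYWR} draws the sensor from the span of $P$ nonlinear functions, and the soft-rank is then at most $P$. For linear oscillatory systems, Yap and Rozell~\cite{YR} obtain conditioning $\delta_0+O(1/M)$, where $\delta_0>0$ unless the sensor is equally aligned with all modes. Ng and Kutz~\cite{NK} reach the same $\delta_0$ for nonuniform delays, conditionally on a rank conjecture. On the qualitative side, there are flows whose states are distinguished by the full output of every nonconstant continuous sensor~\cite{McMahon,DH}, but that property gives no control of distances.

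In this paper we fix the system and let $M\to\infty$. We show that the barrier can be passed with linear sensors, already in $\R^3$ and with no exceptional nonzero sensor. In a larger fixed dimension, the conditioning of all such sensors can decay like $M^{-1/2+\epsilon}$. We also show that no system with a nonplanar invariant measure beats the exponent $1/2$ on a set of sensors of positive measure. Our examples are specially constructed discrete-time systems, and, as in~\cite{YEWR}, all distances are those of $\g(\A)$.

\section{Main Results}

Throughout, $\phi$ is a homeomorphism of the compact set $\A\subset\R^N$. We write $\T=\R/\mathbb Z$ and $e(t)=e^{2\pi i t}$.

\begin{definition}
The \emph{conditioning} of a map $F:\A\to\R^M$ is the infimum of those $\delta$ for which some scale factor $\eta>0$ gives
\begin{equation}\label{eq:se}
1-\delta\le\eta\,\frac{\|F(x)-F(y)\|_2^2}{\|\g(x)-\g(y)\|_2^2}\le1+\delta\qquad\text{for all }x\ne y\in\A .
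\end{equation}
The conditioning of $F_\alpha$ is denoted $\delta_M(\alpha)$. The \emph{uniform conditioning} is
\[
\delta_M^*=\sup_{x\ne y}\left\|N\frac{(G_x-G_y)^T(G_x-G_y)}{\|G_x-G_y\|_F^2}-I\right\|_2 .
\]
\end{definition}

Thus \eqref{eq:se} holds for $F_\alpha$ with $\eta=1$ and $\delta=\delta_M^*$ whenever $\|\alpha\|_2^2=N$. For sign vectors this is exactly the conclusion of~\cite{YEWR}. In particular, $\delta_M(\alpha)\le\delta_M^*$ for all $\alpha\ne0$.

We also need the power spectrum of the state. Let $\mu$ be an invariant probability measure, and translate $\A$ so that $\mu$ has mean zero. By the spectral theorem,
\[
\Gamma_n:=\int\phi^{-n}(x)\,x^T\,d\mu(x)=\int_\T e(nt)S(t)\,d\sigma(t),
\]
where $\sigma$ is a finite measure and $S(t)$ is Hermitian positive semidefinite with trace one. We call $\mu$ \emph{nonplanar} if no affine two-dimensional plane supports it, that is, if $\operatorname{rank}\Gamma_0\ge3$. We begin with the lower bound. All proofs are in the appendices.

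\begin{thm}\label{thm:lower}
Suppose $\phi$ has a nonplanar invariant probability measure. Then there is a real symmetric matrix $\Lambda\ne0$ such that
\[
\liminf_{M\to\infty}\sqrt M\,\delta_M(\alpha)>0\qquad\text{whenever }\alpha^T\Lambda\alpha\ne0 ,
\]
and hence for Lebesgue-almost every $\alpha$. If the associated $\sigma$ has an atom, $\Lambda$ can be chosen so that $\liminf_M\delta_M(\alpha)>0$ for these $\alpha$.
\end{thm}

Both restrictions in the first assertion are needed. An irrational rotation of a round circle in $\R^2$ has $\delta_M^*=O(1/M)$. A rotation of a product of equal circles, with generic angles, has $\delta_M(\alpha)=O(1/M)$ for every sign vector $\alpha$~\cite[Thm.~III.2]{YR}. So the exceptional cone can contain all sign vectors, although a Gaussian sensor avoids it almost surely.

The second assertion shows that a single spectral line forces a plateau. It applies, for instance, to a system with a nonplanar invariant measure and a periodic orbit of period at least two, since we may average the measure with the uniform measure on that orbit. It also applies to the shift example of~\cite{YEWR} for $N\ge4$. Nevertheless, the plateau is not universal.

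\begin{thm}\label{thm:three}
There is an explicit real-analytic diffeomorphism $\phi$ of a real-analytic torus of revolution $\A\subset\R^3$ such that $\delta_M^*\to0$ as $M\to\infty$.
\end{thm}

We prove no rate for this example. In higher dimension we can match the exponent of Theorem~\ref{thm:lower}.

\begin{thm}\label{thm:rate}
Let $s\ge2$ be an integer and $0<\epsilon\le1/2$. There are $D=O(s/\epsilon)$ and a volume-preserving $C^s$ diffeomorphism $\phi$ of the product $\A\subset\R^N$ of $D$ unit circles, $N=2D$, such that
\[
\delta_M^*\le M^{-1/2+\epsilon}\qquad\text{for all sufficiently large }M .
\]
For this system, every map $F:\A\to\R^M$ has conditioning at least $\sqrt{N-1}/(2N\sqrt M)$.
\end{thm}

In Theorem~\ref{thm:rate}, therefore, the worst linear sensor is within a factor $O(M^\epsilon)$ of the best map into $\R^M$ of any kind, including delay maps of nonlinear sensors.

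In both examples the soft-rank tends to $N$, and it can be made much smaller. Apply the change of variables $\operatorname{diag}(1,u,\dots,1\cdot u)$, which multiplies every coordinate except the first by a small $u>0$. The soft-rank of the new system tends to $1+(N-1)u^2$. Yet every sign vector satisfies \eqref{eq:se} with $\eta=1$ and $\delta=2\delta_M^*/(1-\delta_M^*)\to0$, where $\delta^*_M$ refers to the original system. A small soft-rank alone thus implies no positive lower bound on the conditioning.

\section{Examples}\label{sec:ex}

Both systems are skew products of the type studied by Anzai~\cite{Anzai} and Furstenberg~\cite{Furstenberg}. Let $k\ge0$ and $D=k+2$, and put
\[
B(z)=z^D\,\frac{2z-1}{2-z},\qquad
\beta(\theta)=(D+1)\theta+\frac1\pi\sum_{j\ge1}\frac{\sin2\pi j\theta}{j2^j}.
\]
Then $B(e(\theta))=e(\beta(\theta))$ and $2\le\beta'\le D+3$. Given $\omega\in\R^k$ and $\psi:\T^k\to\R$, define
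\begin{equation}\label{eq:T}
T(\xi,\theta,\zeta)=\bigl(\xi+\omega,\ \theta+\psi(\xi),\ \zeta+\beta(\theta)\bigr)
\quad\text{on }\T^k\times\T\times\T .
\end{equation}
This map is invertible and preserves volume. For an embedding $f:\T^D\to\R^N$ we set $\A=f(\T^D)$ and $\phi=f\circ T^{-1}\circ f^{-1}$.

\emph{The system in $\R^3$.} Take $k=0$. Let the constant $\psi=\lambda\in(0,1)$ be the irrational number whose continued-fraction denominators satisfy
\[
q_{-1}=0,\qquad q_0=1,\qquad q_{i+1}=2^{q_i}q_i+q_{i-1}.
\]
With $z=e(\theta)$, $w=e(\zeta)$ and $P(w)=w+w^2/4$, let
\[
f(\theta,\zeta)=\bigl(zP(w),\ \Im P(w)\bigr)\in\mathbb C\times\R .
\]
We have $|P|^2=\frac{17}{16}+\frac12\cos2\pi\zeta$ and $\Im P=(1+\frac12\cos2\pi\zeta)\sin2\pi\zeta$. Hence $w$, and then $z$, can be recovered analytically from $f$, so $f$ is an analytic embedding.

\emph{The system with a nearly optimal rate.} Take $k$ large, $\omega$ badly approximable, and $\psi$ a typical sample of the Gaussian field specified in Appendix~\ref{app:rate}. Write $\xi=(\xi^{(2)},\dots,\xi^{(D-1)})$ and set $\xi^{(0)}=\xi^{(1)}=0$. Let $f:\T^D\to\mathbb C^D$ have coordinates
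\[
f_j=e\bigl(\zeta+j\theta+\xi^{(j)}\bigr),\qquad0\le j<D .
\]
This is a group isomorphism onto the product of $D$ unit circles.

The two factors of $B$ play different roles. The zero at the origin makes the state coordinates uncorrelated white sequences, an exact instance of the Lebesgue spectrum known for smooth cocycles of nonzero degree~\cite{ILR}. The M\"obius factor prevents other orbits from staying correlated with a given one in a way that favors some sensors.

To state what must be checked, take two points $p,p'\in\T^D$. Write $p_n=T^np=(\xi_n,\theta_n,\zeta_n)$, and likewise for $p'$. Put
\[
a=\xi'-\xi,\qquad d_n=\theta_n'-\theta_n,\qquad b_n=\zeta_n'-\zeta_n,\qquad \Delta_n=f(p_n')-f(p_n),
\]
\[
E=\sum_{n<M}\|\Delta_n\|_2^2,\qquad \rho=\|a\|+\max_{n<M}\|d_n\| .
\]
Here time indices start at $0$, and $\|\cdot\|$ without a subscript is the distance to zero in a torus. Since $f$ is an embedding, $\|\Delta_n\|_2$ is comparable to $\|a\|+\|d_n\|+\|b_n\|$. Let $X^\circ=\frac12(X+X^T)-\frac{\tr X}{N}I$. Constants $c,C>0$ may depend on $k$ and $s$, but not on $M,p,p'$.

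\begin{lemma}\label{lem:reduce}
For either system, let $\tau\ge1/M$ and $0<\kappa\le1$. Suppose that for all $p,p'$,
\begin{align}
\Bigl\|\sum_{n<t}\bigl[f(p_n)f(p_n')^T\bigr]^\circ\Bigr\|_2&\le\tau M\qquad(t\le M),\label{eq:corr}\\
E&\ge\kappa M\min(1,M\rho)^2.\label{eq:energy}
\end{align}
Then $\delta_M^*\le C\tau/\kappa$.
\end{lemma}

This lemma turns an additive correlation bound into a relative bound valid for arbitrarily close states. Its second hypothesis comes from the shear in \eqref{eq:T}.

\begin{lemma}\label{lem:shear}
Let $I$ be an interval of integers and $d\in\T$. If $\|d_n-d\|\le\|d\|/2$ for all $n\in I$, then
\[
\sum_{n\in I}\|\Delta_n\|_2^2\ge c\,|I|\min(1,|I|\,\|d\|)^2 .
\]
\end{lemma}

\section{Conclusion}

The exponent $1/2$ found in~\cite{YEWR} for $M\le N$ is also the best possible exponent for typical linear sensors on a fixed system with a nonplanar invariant measure. It can be approached by all nonzero sensors at once, while the soft-rank stays bounded. Our examples are not generic, and we have not realized them as sampled differential equations. We also leave open whether the rate $M^{-1/2+\epsilon}$ is attainable in $\R^3$, or by a $C^\infty$ system.

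\appendices

\section{Proof of Theorem~\ref{thm:lower}}

The argument is a second-moment bound in the spirit of Welch~\cite{Welch} and Sarwate~\cite{Sarwate}. Here and below, $V_n(t)=\sum_{j<n}e(jt)$.

Suppose a map $F$ satisfies \eqref{eq:se}. Center $F$ and $\g$ with respect to $\mu$, and put
\[
Z(x,y)=\eta\langle F(x),F(y)\rangle-\langle\g(x),\g(y)\rangle .
\]
Then
\begin{equation}\label{eq:polar}
|Z(x,x)+Z(y,y)-2Z(x,y)|\le\delta\|\g(x)-\g(y)\|_2^2 .
\end{equation}
In $L^2(\mu\times\mu)$, $Z$ is orthogonal to every function of one variable. Therefore
\begin{equation}\label{eq:Z}
\|Z\|_{L^2}\le\tfrac12\,\delta M\operatorname{diam}(\A)^2 .
\end{equation}

Now take $F=F_\alpha$, rescale $\A$ so that $\tr\Gamma_0=1$, and put $Q=\eta\alpha\alpha^T-I$. Integrating \eqref{eq:polar} gives $|\eta\,\alpha^T\Gamma_0\alpha-1|\le\delta$. Also
\begin{equation}\label{eq:spec}
\|Z\|_{L^2}^2=\sum_{n,m<M}\tr(Q\Gamma_{n-m}Q\Gamma_{m-n})
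=\iint|V_M(t-t')|^2\tr\bigl(QS(t)QS(t')\bigr)\,d\sigma(t)\,d\sigma(t').
\end{equation}
The integrand is nonnegative. Divide $\T$ into $2^j$ dyadic arcs, where $2M\le2^j<4M$, and let $S_M$ be the conditional expectation of $S$ on this partition with respect to $\sigma$. For $t,t'$ in the same arc, $|V_M(t-t')|\ge2M/\pi$. Keeping only such pairs and applying Cauchy--Schwarz to the sum over arcs, we get
\[
\|Z\|_{L^2}^2\ge\frac M{\pi^2}\Bigl(\int\sqrt{\tr(QS_MQS_M)}\,d\sigma\Bigr)^2 .
\]

Suppose $\sqrt M\delta_M(\alpha)\to0$ along a subsequence, and choose admissible $\eta,\delta$ with $\sqrt M\delta\to0$. Then $\alpha^T\Gamma_0\alpha>0$, and $Q$ tends to $Q_\alpha=\alpha\alpha^T/(\alpha^T\Gamma_0\alpha)-I$. By martingale convergence, $S_M\to S$ boundedly $\sigma$-almost everywhere. The last display and \eqref{eq:Z} therefore give $S^{1/2}Q_\alpha S^{1/2}=0$, that is,
\[
(\alpha^T\Gamma_0\alpha)\,S=S^{1/2}\alpha\alpha^TS^{1/2}\qquad\sigma\text{-almost everywhere}.
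\]
Taking ranks and traces yields
\begin{equation}\label{eq:rigid}
\operatorname{rank}S(t)=1,\qquad\alpha^T\bigl(\Re S(t)-\Gamma_0\bigr)\alpha=0 .
\end{equation}
If no $\alpha$ admits such a subsequence, any $\Lambda\ne0$ will do. Otherwise $\operatorname{rank}\Re S\le2<\operatorname{rank}\Gamma_0$ almost everywhere. So $\Re S-\Gamma_0$ has a nonzero integral $\Lambda$ over some Borel set, and every such $\alpha$ satisfies $\alpha^T\Lambda\alpha=0$.

If $t_0$ is an atom, \eqref{eq:spec} gives $\|Z\|_{L^2}^2\ge M^2\sigma(\{t_0\})^2\tr(QS(t_0)QS(t_0))$. Hence $\liminf\delta_M(\alpha)=0$ already implies \eqref{eq:rigid} at $t_0$. If any such $\alpha$ exists, take $\Lambda=\Re S(t_0)-\Gamma_0\neq 0$. \qed

\section{Proofs of Lemmas~\ref{lem:reduce} and~\ref{lem:shear}}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Put $H=\min(1,\|b_0\|+M\rho)$. We have $\|b_{n+1}-b_n\|\le(D+3)\rho$. If $\|b_0\|\ge2(D+3)M\rho$, then $\|b_n\|\ge\|b_0\|/2\ge cH$ for all $n<M$. Otherwise $H\le C\min(1,M\rho)$ and we use \eqref{eq:energy}. In both cases $E\ge c\kappa MH^2$. Since $\delta_M^*$ is the supremum of $N\|\sum_{n<M}[\Delta_n\Delta_n^T]^\circ\|_2/E$, it suffices to prove
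\[
\Bigl\|\sum_{n<M}[\Delta_n\Delta_n^T]^\circ\Bigr\|_2\le C\tau MH^2 .
\]
If $H=1$, expand the products and apply \eqref{eq:corr} four times.

Let $H<1$. Lift the $b_n$ to real numbers with $|b_n|\le CH$ and $|b_{n+1}-b_n|\le CH/M$. Let $R_b$ add $b$ to the coordinate $\zeta$, and set
\[
\Delta_n(b)=f(R_bp_n)-f(p_n),\qquad\Sigma_t(b)=\sum_{n<t}[\Delta_n(b)\Delta_n(b)^T]^\circ .
\]
Because $R_b$ commutes with $T$, \eqref{eq:corr} gives $\|\Sigma_t(b)\|_2\le4\tau M$ for all $b$. Moreover, $\Sigma_t$ is a trigonometric polynomial of degree at most four, with $\Sigma_t(0)=\Sigma_t'(0)=0$. Bernstein's inequality bounds its second derivative by $C\tau M$, so
\[
\|\Sigma_t(b)\|_2\le C\tau Mb^2,\qquad\|\Sigma_t'(b)\|_2\le C\tau M|b| .
\]
Finally, $\Delta_n=\Delta_n(b_n)+O(H/M)$ and $\Delta_n(b_n)=O(H)$. Summation by parts gives
\[
\sum_{n<M}[\Delta_n\Delta_n^T]^\circ=\Sigma_M(b_{M-1})+\sum_{n=1}^{M-1}\bigl(\Sigma_n(b_{n-1})-\Sigma_n(b_n)\bigr)+O(H^2)=O(\tau MH^2).\qedhere
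\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shear}]
Since $\|\Delta_n\|_2\ge c\|d\|$ on $I$, we may assume that $|I|$ exceeds a large constant and that $\|d\|$ is positive and below a small constant. Then $b_n$ has a monotone lift on $I$ with steps between $\|d\|$ and $C\|d\|$. For $u<1/2$, this lift comes within $u$ of at most $C|I|\,\|d\|+2$ integers, and spends at most $2u/\|d\|+1$ steps that close to each. For $u=c\min(1,|I|\,\|d\|)$ with $c$ small, the product of these numbers is at most $|I|/2$. So $\|b_n\|>u$ on at least half of $I$.
\end{proof}

\section{Proof of Theorem~\ref{thm:three}}

Let $\beta_n(\theta)=\sum_{j<n}\beta(\theta+j\lambda)$. We use the standard continued-fraction facts
\[
\frac1{q_{i+1}+q_i}<\|q_i\lambda\|<\frac1{q_{i+1}},\qquad
\|m\lambda\|\ge\|q_i\lambda\|\quad(0<|m|<q_{i+1}).
\]
The first step of the next proof is the usual argument for cocycles of nonzero degree (cf.~\cite{ILR}). The last step is a known characterization of $\mathbb Z\lambda$ (cf.~\cite{KL}).

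\begin{lemma}\label{lem:cob}
Let $l,l'$ be nonzero integers and $d\in\T$. Suppose a measurable $v$ with $|v|=1$ satisfies $v(\theta+\lambda)=e(l\beta(\theta)+l'\beta(\theta+d))\,v(\theta)$ almost everywhere. Then $l=-l'$ and $d\in\mathbb Z\lambda$ modulo $1$.
\end{lemma}

\begin{proof}
By continuity of translation in $L^2$,
\[
J_n:=\int e\bigl(l\beta_n(\theta)+l'\beta_n(\theta+d)\bigr)d\theta=\int v(\theta+n\lambda)\overline{v(\theta)}\,d\theta\longrightarrow1
\quad\text{as }\|n\lambda\|\to0 .
\]
The phase has derivative $n(3(l+l')+o(1))$, uniformly as $n\to\infty$, and second derivative $O(n)$. If $l+l'\ne0$, integration by parts gives $J_n=O(1/n)$, a contradiction. Hence $l=-l'$ and $J_n=e(3l'nd)\int e(l'\chi_n)$, where
\[
\chi_n(\theta)=\Im\sum_{j\ge1}A_{n,j}e(j\theta),\qquad A_{n,j}=\frac{(e(jd)-1)V_n(j\lambda)}{\pi j2^j}.
\]
Write $q=q_i$ and $q'=q_{i+1}$, and let $n$ range over the multiples of $q$ in $[0,q'/2]$. Limits below are as $i\to\infty$, uniformly in these $n$. We have $\|n\lambda\|\le1/(2q)$, so $J_n\to1$.

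If $q\nmid j$ and $j\le q'/2$, then $\|j\lambda\|\ge1/(2q)$, whence
\[
|V_n(j\lambda)|\le\frac{\pi j\|n\lambda\|}{2\|j\lambda\|}\le2j .
\]
If $j>q'/2$, then $|V_n(j\lambda)|\le n\le j$. For fixed $j$, $V_n(j\lambda)\to0$. Dominated convergence gives $\sum_{q\nmid j}|A_{n,j}|\to0$.

Next, $|V_n(q\lambda)|\ge2n/\pi$, so $|A_{n,tq}|\le2\cdot2^{-(t-1)q}|A_{n,q}|$ for $t\ge2$. Therefore
\[
\chi_n(\theta)=\Im\bigl(A_{n,q}e(q\theta)\bigr)+o(1+|A_{n,q}|).
\]
We claim that $\max_n|A_{n,q}|\to0$. Indeed, $A_{0,q}=0$ and $|A_{n+q,q}-A_{n,q}|\le2^{-q}$. If the claim failed, then along a subsequence we could choose $n$ with $|A_{n,q}|\to u$ for some $u>0$. This would give $|J_n|\to|\int e(l'u\sin2\pi\theta)\,d\theta|<1$, a contradiction.

For the largest $n$ we have $|A_{n,q}|\ge c\|qd\|$, because $q'\ge q2^q$. Thus $\|qd\|\to0$. The claim also gives $\chi_n\to0$, and hence $\|3l'nd\|\to0$. If the first $t$ multiples of a point of $\T$ all lie within $u<1/4$ of zero, the point lies within $u/t$ of zero. So $\|3l'qd\|=o(q/q')$. Together with $\|qd\|\to0$, this yields $\|qd\|=o(q/q')$.

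Hence $d$ is within $o(1/q')$ of a fraction with denominator $q$. Modulo $1$, that fraction is $m_i$ times the $i$th convergent of $\lambda$, for some $|m_i|\le q/2$. Consequently
\[
\|d-m_i\lambda\|\le\frac{1/2+o(1)}{q_{i+1}},\qquad\|(m_{i+1}-m_i)\lambda\|\le\frac{1/2+o(1)}{q_{i+1}}<\|q_i\lambda\|
\]
for large $i$. As $|m_{i+1}-m_i|<q_{i+1}$, the sequence $m_i$ is eventually equal to some $m$, and $d=m\lambda$.
\end{proof}

Here $d_n$ is constant, so Lemma~\ref{lem:shear} gives \eqref{eq:energy} with a fixed $\kappa>0$. It remains to prove \eqref{eq:corr} with $\tau=o(1)$. For this it suffices that $[f(p)f(p')^T]^\circ$ have integral zero for every ergodic $T\times T$-invariant probability measure $\nu$. Indeed, the same then holds for all invariant measures. Weak limits of orbit averages are invariant, so the averages of this continuous function tend to zero uniformly.

The output of the sensor $\alpha$ is
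\[
h(p)=\langle\alpha,f(p)\rangle=\Re\bigl(u(z)P(w)\bigr),\qquad u(z)=(\alpha_1-i\alpha_2)z-i\alpha_3 .
\]
We must show that $\int h(p)h(p')\,d\nu$ is a multiple of $\|\alpha\|_2^2$, with a factor independent of $\alpha$.

Under $\nu$, the difference $d=\theta'-\theta$ is constant and $\theta$ is uniform. The product $h(p)h(p')$ is a combination of the functions $e(l\zeta+l'\zeta')$ with $l,l'\in\{\pm1,\pm2\}$, with coefficients depending on $\theta$. The conditional expectation $v(\theta)=\Ex_\nu[e(l\zeta+l'\zeta')\mid\theta]$ satisfies the equation in Lemma~\ref{lem:cob}, and so has constant modulus. It therefore vanishes unless $l=-l'$ and $d\in\mathbb Z\lambda$. If $d\notin\mathbb Z\lambda$, the integral is zero.

Let $d=m\lambda$. Exchanging the points if necessary, assume $m\ge0$. The function $\zeta'-\zeta-\beta_m(\theta)$ is invariant, hence equal to a constant $b$. Thus
\[
\int h(p)h(p')\,d\nu=\frac12\Re\sum_{l=1}^216^{1-l}e(lb)\int u(e(m\lambda)z)\,\overline{u(z)}\prod_{j<m}B(e(j\lambda)z)^l\,d\theta .
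\]
If $m\ge1$, the last integrand extends holomorphically to the disc and vanishes at the origin, since $B$ has a double zero there. Its integral is then zero. If $m=0$, its integral is $\|\alpha\|_2^2$. Lemma~\ref{lem:reduce} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\subsection{The random system}

Let $k$ be the least even integer with $k\ge30(s+2)/\epsilon$, and let $\omega=(2^{1/(k+1)},\dots,2^{k/(k+1)})$. It is classical~\cite[Ch.~V]{Cassels} that
\begin{equation}\label{eq:dio}
\|j\cdot\omega\|\ge c|j|^{-k}\quad(0\ne j\in\mathbb Z^k),\qquad\|n\omega\|\ge c|n|^{-1/k}\quad(0\ne n\in\mathbb Z).
\end{equation}
Put $\gamma=k/2+s+1$, and give the Sobolev space $H^\gamma(\T^k)$ the squared norm
\[
\int\bigl(|u|^2+|\nabla^\gamma u|^2\bigr)=\sum_j(1+|2\pi j|^{2\gamma})|\hat u(j)|^2 .
\]
Let $\psi$ have independent standard Gaussian coefficients in the real trigonometric orthonormal basis of this space. The frequencies $J\le|j|<2J$ contribute $O(J^{-1}\sqrt{\log 2J})$ to the expected $C^s$ norm. So $\psi\in C^s$ almost surely, and its $C^s$ norm has Gaussian tails by Fernique's theorem. The law of $\psi$ does not depend on the choice of orthonormal basis~\cite{Bogachev}.

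Fix a large $M$ and put
\[
K=M^{(s+2)/k},\qquad L=\lceil K^3\rceil,\qquad R=c_0M^{-1/k},
\]
with $c_0$ so small that $\|n\omega\|\ge10R$ for $0<|n|\le2M$. Note that $K^{30}\le M^\epsilon$. We call an event \emph{likely} if its failure probability decays faster than every power of $M$, uniformly in $p,p'$. Polynomially many likely events may be intersected. Until subsection~\ref{sub:net}, the pair $p,p'$ is fixed.

We will use three fixed smooth profiles $\chi$ on $\R^k$, up to rotation, each supported in the ball of radius $2$. The functions $\chi_n=\chi((\cdot-\xi_n)/R)$, $n<M$, have disjoint supports and so are orthogonal in $H^\gamma$. Their norms are at most $CR^{-s-1}\le K$. Include their normalizations in the basis, and split each corresponding coefficient into two independent Gaussians. This represents the field as
\begin{equation}\label{eq:split}
\psi=\bar\psi+K^{-1}\sum_{n<M}g_n\chi_n,
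\end{equation}
where the $g_n$ are independent standard Gaussians, independent of $\bar\psi$. Write $W_n=K^{-1}\sum_{0\le l<n}g_l$, so that $W_n=0$ for $n\le0$.

\subsection{The bound \eqref{eq:energy} for a fixed pair}

The increment $d_{n+t}-d_n$ has a centered Gaussian lift with variance at most
\[
C\|a\|^2\sum_{j\ne0}|j|^{2-2\gamma}\min(t,\|j\cdot\omega\|^{-1})^2\le C\|a\|^2t .
\]
To see the inequality, note that by \eqref{eq:dio} the points $j\cdot\omega$ with $|j|<2J$ are $cJ^{-k}$-separated modulo $1$. The shell $J\le|j|<2J$ thus contributes $O(J^{2-2\gamma}\,tJ^k)$ to the sum, and this is summable over dyadic $J$. It is therefore likely that
\begin{equation}\label{eq:holder}
\|d_n-d_{n'}\|\le K\|a\|\,|n-n'|^{1/2}\qquad(n,n'<M).
\end{equation}
If $\|a\|\le R$, it is also likely that
\begin{equation}\label{eq:small}
\max_{n\in I}\|d_n\|\ge K^{-2}\min(1,\|a\|\,|I|^{1/2})\quad\text{for all intervals }I\subset[0,M)\text{ with }|I|\ge K .
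\end{equation}
To prove this for $a\ne0$, identify $a$ with its shortest lift and use \eqref{eq:split} with $\chi(v)=\langle v,a\rangle/\|a\|$ on the unit ball. Given $\bar\psi$, the sequence $d_n$ is a fixed sequence plus $(\|a\|/R)W_n$. Choose $\lfloor K\rfloor$ times in $I$ with gaps at least $|I|/(2K)$. The increments between them are independent Gaussians with standard deviation at least $cK^{-3/2}\|a\|\,|I|^{1/2}$. A Gaussian with standard deviation $v$ falls within $u$ of $\mathbb Z$ with probability at most $Cu/\min(1,v)$. So each successive value is below the threshold in \eqref{eq:small} with conditional probability at most $CK^{-1/2}\le1/2$. The failure probability for $I$ is at most $2^{2-K}$.

These events imply \eqref{eq:energy} with $\kappa=cK^{-21}$. If $\|a\|\ge K^{-4}$, then $E\ge cK^{-8}M$ directly. Otherwise $\|a\|\le R$, and we put
\[
t=\min(M,\lfloor\|a\|^{-2}\rfloor)\ge K^8/2,
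\]
with $t=M$ if $a=0$. In an interval $I\subset[0,M)$ of length $t$, let $d=d_{n_*}$ maximize $\|d_n\|$. By \eqref{eq:small}, $\|d\|\ge K^{-2}\|a\|\sqrt t$. By \eqref{eq:holder}, $\|d_n-d\|\le\|d\|/2$ for $n\in I$ with $|n-n_*|\le t/K^7$. Lemma~\ref{lem:shear} gives
\[
\sum_{n\in I}\|\Delta_n\|_2^2\ge cK^{-21}t\min(1,t\|d\|)^2 .
\]
If $t=M$, then $\rho\le2\|d\|$ and we are done. If $t<M$, then $\|a\|\sqrt t\ge1/2$ and so $t\|d\|\ge1$. In that case we sum over $\lfloor M/t\rfloor$ disjoint intervals.

\subsection{Two tools for cancellation}

Let $\F_n$ be generated by $W_0,\dots,W_n$. In this subsection and the next we condition on $\bar\psi$.

\emph{Resampling.} For a function $v:\R\to\mathbb C$ with $|v|=1$, define its loss as $\mathcal L(v)=1-\sup|\Ex v(U)|$, the supremum being over Gaussians $U$ of variance $1/(2K^2)$ and arbitrary mean. Let $J\subset(t,M)$ be a set of times, where $t\ge0$. Let $Y$ be a function of $(W_l)_{l\notin J}$ with $|Y|\le1$. Then
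\begin{equation}\label{eq:resample}
\Bigl|\Ex\Bigl[Y\prod_{l\in J}v_l(W_l)\Bigm|\F_t\Bigr]\Bigr|\le\exp\Bigl(-\frac12\sum_{l\in J}\mathcal L(v_l)\Bigr).
\end{equation}
Indeed, the even or the odd elements of $J$ carry at least half the total loss. Given the walk at all other times, its values at these times are independent Gaussians of variance $1/(2K^2)$.

We need the following losses, uniformly in $u,u'$:
\begin{align}
\mathcal L\bigl(e(\beta(\cdot+u))\bigr),\quad\mathcal L\bigl(e(\beta(\cdot+u)+\beta(\cdot+u'))\bigr)&\ge cK^{-2},\label{eq:loss1}\\
\mathcal L\bigl(e(\beta(\cdot+u)-\beta(\cdot+u'))\bigr)&\ge cK^{-4}\|u-u'\|^2.\label{eq:loss2}
\end{align}
For an independent copy $U'$ of $U$, we have $1-|\Ex v(U)|\ge\frac14\Ex|v(U)-v(U')|^2$. This gives \eqref{eq:loss1}, since $2\le\beta'\le D+3$. For \eqref{eq:loss2}, put $y=e(u-u')$ and compute
\[
\frac{B(yz)}{B(z)}=y^D\Bigl(1+\frac{3(y-1)}{Q(z)}\Bigr),\qquad Q(z)=\frac{(2-yz)(2z-1)}z .
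\]
On the unit circle, $|Q|\le9$ and $|Q(z)-Q(z')|=2|z-z'|\,|yzz'-1|$. Take $z=e(U+u')$ and $z'=e(U'+u')$. The last two factors depend on the independent Gaussians $U-U'$ and $U+U'$ respectively, and each has mean square at least $cK^{-2}$. This proves \eqref{eq:loss2}.

\emph{Blocks.} Let $X_n$, $n<M$, be $\F_n$-measurable with deterministic bounds $|X_n|\le x_n$. Suppose $[0,M)$ is divided into consecutive deterministic intervals $I_1,I_2,\dots$ such that
\begin{equation}\label{eq:blocks}
\sum_{n\in I_\nu}x_n^2\le CK^{15}\ \ \text{for all }\nu,\qquad
\bigl|\Ex[X_n\mid\F_{\max I_{\nu-2}}]\bigr|\le\frac1M\ \ \text{for }n\in I_\nu,\ \nu\ge3 .
\end{equation}
Then it is likely that all partial sums of $(X_n)$ are $O(K^8\sqrt M)$. To see this, truncate the sequence at any fixed time. The sum over $I_\nu$ is at most $CK^{15/2}|I_\nu|^{1/2}$ in modulus, which disposes of the first two blocks. After subtracting conditional means, of total size at most $1$, the remaining even blocks form martingale differences, and so do the odd blocks. Azuma's inequality gives failure probability $O(e^{-cK})$.

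In particular, the conclusion holds if $|X_n|\le C$ and $|\Ex[X_n\mid\F_{n-2L}]|\le1/M$ for $n\ge2L$, by taking blocks of length $2L$.

\subsection{The bound \eqref{eq:corr} for a fixed pair}

A sensor has output $h=\Re\sum_j\bar\alpha_jf_j$ with $\alpha\in\mathbb C^D$. Expanding $h(p_n)h(p_n')$ shows that \eqref{eq:corr} holds with $\tau=CK^8M^{-1/2}$ if the following sequences have partial sums $O(K^8\sqrt M)$:
\[
\text{(a) } f_i(p_n)f_j(p_n');\qquad
\text{(b) } f_i(p_n)\overline{f_j(p_n')},\ i\ne j;\qquad
\text{(c) } f_j(p_n)\overline{f_j(p_n')}-f_0(p_n)\overline{f_0(p_n')} .
\]

If $\|a+m\omega\|\le R$ for some $|m|<M$, exchange $p,p'$ if necessary so that $m\ge0$. Then use \eqref{eq:split} with $\chi=1$ on the unit ball. If there is no such $m$, take $\chi$ supported in the unit ball with $\chi(0)=1$, and set $m=M$. In both cases the choice of $R$ gives
\[
\theta_n=\bar\theta_n+W_n,\qquad\theta_n'=\bar\theta_n'+W_{n-m}\qquad(n<M),
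\]
where the barred sequences are determined by $\bar\psi$. Recall that $\zeta_n=\zeta_0+\sum_{l<n}\beta(\theta_l)$, and likewise for $\zeta_n'$.

\emph{Case 1: type (a), or any product $f_i(p_n)\overline{f_j(p_n')}$ when $m\ge L$.}
Let $n\ge2L$ and $J=\{l:n-L<l<n,\ l\ne n-m\}$. The $n$th term depends on each $W_l$, $l\in J$, only through a factor of one of the forms in \eqref{eq:loss1}. By \eqref{eq:resample}, its conditional mean given $\F_{n-2L}$ has modulus at most $e^{-cK}$. The block estimate applies.

\emph{Case 2: types (b) and (c) when $m<L$.}
We replace the first $2L$ terms by zero, at a cost of $O(L)$. For $0\le l<M-m$, put
\[
\tilde d_l=\theta_l-\theta_{l+m}',\qquad\tilde b_l=\zeta_l-\zeta_{l+m}',
\]
and put $\tilde d_l=0$ for all other $l$. The sequence $\tilde d_l$ and the value $\tilde b_0$ are determined by $\bar\psi$. The increment
\[
\tilde b_{l+1}-\tilde b_l=\beta(\theta_l)-\beta(\theta_l-\tilde d_l)
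\]
depends only on $W_l$, and has distance at most $C\|\tilde d_l\|$ from zero.

We can write $f_i(p_n)\overline{f_j(p_n')}=e(\tilde b_{n-m})\Phi_n$, where $\Phi_n$ is a function of $W_{n-m},\dots,W_n$. If the increments of the walk after time $n-m$ are frozen and $z=e(W_{n-m})$, then
\begin{equation}\label{eq:inner}
\Phi_n=y_0\,z^{i-j}\prod_{l=1}^mB(y_lz),\qquad|y_l|=1 .
\end{equation}
Since $|i-j|<D$ and $B$ is holomorphic in the disc with a zero of order $D$ at the origin, this has mean zero on the circle unless $m=0$ and $i=j$.

Leave that exception aside for now. The increment $W_{n-m}-W_{n-2L}$ has variance at least $K$, so its density modulo $1$ is $1+O(e^{-K})$. Hence $|\Ex[\Phi_n\mid\F_{n-2L}]|\le1/M$, and the block estimate applies to $e(\tilde b_{n-2L})\Phi_n$. What remains is
\[
Y_n=\bigl(e(\tilde b_{n-m})-e(\tilde b_{n-2L})\bigr)\Phi_n .
\]
The exception arises only for type (c) with $m=0$. There we take the whole term,
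\[
Y_n=e(\tilde b_n)\bigl(e(j\tilde d_n-a^{(j)})-1\bigr).
\]
In this situation $\|a\|\le R$, and $d_n=-\tilde d_n$ is determined by $\bar\psi$. We may thus assume that $\bar\psi$ satisfies the likely event \eqref{eq:small}, which gives $\|a\|\le K^2\max_{n-2L\le l\le n}\|\tilde d_l\|$.

In all cases, therefore, $Y_n$ is $e(\tilde b_{n-2L})$ times a function of $W_{n-2L},\dots,W_n$, and
\[
|Y_n|\le x_n:=CK^2\sum_{l=n-2L}^n\|\tilde d_l\| .
\]
By \eqref{eq:resample} and \eqref{eq:loss2},
\[
|\Ex[Y_n\mid\F_t]|\le x_n\exp\Bigl(-cK^{-4}\sum_{t<l<n-2L}\|\tilde d_l\|^2\Bigr).
\]
Form the blocks greedily, closing each as soon as its sum of $\|\tilde d_l\|^2$ reaches $K^5$. The last block may be incomplete. For $n\in I_\nu$ and $t=\max I_{\nu-2}$, the sum in the exponent omits at most $2L$ elements of $I_{\nu-1}$, so it is at least $K^5/2$. This gives the second condition in \eqref{eq:blocks}. The first follows from Cauchy--Schwarz:
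\[
\sum_{n\in I_\nu}x_n^2\le CK^4L^2(K^5+L)\le CK^{15}.
\]
Thus \eqref{eq:corr} with $\tau=CK^8M^{-1/2}$ is likely for the fixed pair.

\subsection{All pairs and all large $M$}\label{sub:net}

It is likely that $\|\psi\|_{C^2}\le K$, and that both estimates hold for every pair in a net of mesh $M^{-20}$ and polynomial size. Assume this. By \eqref{eq:T}, the maps $T^n$ and $f\circ T^n$, $n\le M$, have first and second derivatives $O(M^5)$. So \eqref{eq:corr} extends to all pairs, with a larger constant.

Write \eqref{eq:energy} as $\sqrt E\ge\sqrt{\kappa M}\min(1,M\rho)$. Both sides are $O(M^7)$-Lipschitz in the pair, and $\sqrt E\ge c\|p-p'\|$. The inequality therefore extends, with $\kappa/4$ in place of $\kappa$, to all pairs at distance at least $M^{-10}$.

Now let $p'=p+uv$, with $v$ a unit vector and $0<u\le M^{-10}$. Then $M\rho<1$. By Taylor's formula, each side divided by $u$ differs by $O(M^{-3})$ from its value at $u=M^{-10}$. Since $\sqrt E/u\ge c$, the inequality holds for these pairs with $\kappa/16$.

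By Lemma~\ref{lem:reduce}, it is likely that $\delta_M^*\le CK^{29}M^{-1/2}\le M^{-1/2+\epsilon}$. The law of $\psi$ does not depend on $M$. By the Borel--Cantelli lemma, almost every $\psi$ satisfies this bound for all large $M$.

\subsection{Arbitrary maps into $\R^M$}

Let $\mu$ be normalized volume. Integration in $\zeta$ gives $\int f_j\,d\mu=0$ and $\int(f_i\circ T^m)f_j\,d\mu=0$. For $m\ge0$, the function $(f_i\circ T^m)\overline{f_j}$ has the form \eqref{eq:inner} in $z=e(\theta)$, so its integral vanishes unless $m=0$ and $i=j$. Hence the $MN$ real entries of $\g$ are centered and orthogonal, with variance $1/2$.

The kernel $\langle\g(x),\g(y)\rangle$ thus has $MN$ eigenvalues equal to $1/2$. The kernel $\eta\langle F(x),F(y)\rangle$ has rank at most $M$. By the Eckart--Young theorem, their difference satisfies $\|Z\|_{L^2}\ge\frac12\sqrt{M(N-1)}$. Since $\operatorname{diam}(\A)^2=2N$, \eqref{eq:Z} gives $\delta\ge\sqrt{N-1}/(2N\sqrt M)$. \qed

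\end{document}
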